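# A NEARLY EXACT BOOTSTRAP FOR THE SURVIVAL FUNCTION FROM CENSORED DATA AND ITS MINIMAX COST

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

Without censoring, the values of a continuous survival function at the ordered failure times have a known joint law. We recover this property under independent right censoring with an arbitrary unknown distribution. A pilot sample of $m\le n/8$ of the $n$ observations fixes the denominator of Peterson's representation in advance, and the failures are thinned to match. The resulting bootstrap law is correct to within $8\exp(-2m^3/n^2)$ in total variation, and its confidence bands never undercover. If $m/n\to0$ and $m^3\ge n^2\log n$, the estimator and the bands are asymptotically equivalent to their Kaplan-Meier counterparts on any interval beyond which failures can still be observed. We also determine the cost of this accuracy in estimating a quantile, assuming a Lipschitz censoring distribution with some censoring before the quantile. Among all schemes with error at most $\varepsilon$, where $\varepsilon\le n^{-2}$ and $\log(1/\varepsilon)=o(n)$, the local minimax relative loss of efficiency has exact order $\{\log(1/\varepsilon)/n\}^{1/3}$. The proposed scheme attains this order.

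*Keywords and phrases:* Censoring, Bootstrap, Confidence Bands, Distribution-Free Inference, Deficiency

*AMS Classification:* 62N01, 62G09, 62G15

## 1 Introduction

For a complete sample from a continuous survival function $S$, the values of $S$ at the order statistics are uniform order statistics. Confidence bands and confidence intervals for quantiles can therefore be calibrated exactly. Random censoring destroys this property, because the corresponding law for the estimator of Kaplan and Meier [14] depends on the unknown censoring distribution. Efron [8] proposed to approximate it by the bootstrap.

The justification for that proposal is asymptotic. Akritas [1] proved consistency of bootstrap bands, which compete with the Brownian bands of Hall and Wellner [13]. At a single time point, Chen and Lo [7] and Strawderman and Wells [18] obtained second-order accuracy. Lin et al. [15] note the lack of a comparable theory for bands. The exponential inequality of Bitouzé et al. [5] holds for each sample size but does not give exact levels. Exact calculations are possible under progressive Type II censoring, where the experimenter withdraws prescribed numbers of subjects at the failure times [3, 12]. The beta product intervals of Fay et al. [10], the closest earlier work, were proved to have guaranteed coverage under that design. For general independent censoring, the evidence in [10] is asymptotic and numerical.

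Peterson [17] expressed $S$ through a quotient of subsurvival functions. Berg and Suaray [4] treated the two parts of the quotient differently, tuning a smoothed numerator by the bootstrap and a smoothed denominator by a plug-in rule. We take this separation further. The denominator is fixed completely by a plug-in rule on a small pilot sample, and the remaining data are made to conform to it. Only the prescribed number of subjects is watched at any moment, and a watched subject who is censored is replaced from a reserve. The device resembles life testing with replacement [9]. Here it is applied after the data have been collected, and it converts random censoring into progressive Type II censoring.

This gives a bootstrap that is nearly exact for all events at once, with no smoothness assumptions and no first-order loss of efficiency inside the observable range. For example, a pilot of size about $n^{3/4}$ gives a band whose coverage is never below $1-\alpha$ and, for large $n$, exceeds it by at most $8\exp(-2n^{1/4})$. The band is asymptotically that of Hall and Wellner. The cost appears at second order, and we prove that its size cannot be improved by any method. In the setting of Theorem 3, accuracy $\varepsilon$ costs the equivalent of order $n^{2/3}\log^{1/3}(1/\varepsilon)$ observations. To our knowledge, both the reduction and the lower bound are new.

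Section 2 fixes notation and defines exactness. Section 3 constructs the estimator and states its two main properties. Section 4 derives bands and intervals, and Section 5 gives the minimax cost. All proofs are in the appendices.

## 2 Notation and Preliminaries

The lifetimes $X_1,\dots,X_n$ are positive, finite and i.i.d. with a continuous survival function $S$ and cumulative hazard $\Lambda=-\log S$. The censoring times $Y_1,\dots,Y_n$ are i.i.d. in $[0,\infty]$ and independent of the lifetimes. The function $H(t)=P(Y\ge t)$ is arbitrary. We observe $Z_i=\min(X_i,Y_i)$ and $\Delta_i=1_{[X_i\le Y_i]}$, indexed in sampling order rather than by size. Put

$$G(t)=P(Z\ge t)=S(t)H(t),\qquad G_1(t)=P(Z\ge t,\Delta=1),\qquad F(t)=G_1(0)-G_1(t).$$

Where $G(t)>0$, Peterson's representation reads

$$S(t)=\exp\left[-\int_0^t\frac{dF(u)}{G(u)}\right].\tag{2.1}$$

The Kaplan-Meier estimator (KME) is denoted by $\hat S$. Its asymptotic variance is $S(t)^2V(t)/n$, where $V(t)=\int_0^t d\Lambda/G$. We write $\hat G$ for the empirical version of $G$ and $\|\cdot\|$ for the supremum norm.

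A *bootstrap scheme* is any rule, possibly randomized, that computes from the data a vector of times $\mathbf T=(T_1,\dots,T_K)$ in $[0,\infty]$ and a probability measure $Q$ on $[0,1]^K$. The measure $Q$ is the reported law of $S(\mathbf T)=(S(T_1),\dots,S(T_K))$. For instance, $\mathbf T$ may consist of Kaplan-Meier quantiles, with $Q$ the law of $\hat S(\mathbf T^*)$ under Efron's resampling plan.

**Definition.** A scheme is *$\varepsilon$-exact* at $(S,H)$ if, for every measurable $f$ with values in $[0,1]$,

$$\left|E f(Q,S(\mathbf T))-E\int f(Q,u)\,Q(du)\right|\le\varepsilon.\tag{2.2}$$

In particular, any region chosen from $Q$ and having $Q$-probability $1-\alpha$ has true coverage within $\varepsilon$ of $1-\alpha$. Without censoring, the order statistics give a $0$-exact scheme.

A *schedule* is a possibly empty sequence $\mathbf r$ of integers $r_1>\dots>r_K\ge1$. Let $Q_{\mathbf r}$ be the law of

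$$U_k=\exp\Big(-\sum_{j\le k}E_j^*/r_j\Big),\qquad k=1,\dots,K,\tag{2.3}$$

where the $E_j^*$ are independent standard exponentials. This is the law of $S$ at the failure times of a progressively Type II censored sample with $r_k$ subjects on test before the $k$th failure [3]. We set

$$a_k=\sum_{j\le k}\frac1{r_j},\qquad s_k=EU_k=\prod_{j\le k}\frac{r_j}{r_j+1},\qquad v_k=n\sum_{j\le k}\frac1{r_j^2},$$

with $a_0=v_0=0$ and $s_0=1$.

## 3 Estimating the Survivor Function

### 3.1 Fixing the Denominator of Peterson's Representation

Call the first $m$ observations the *pilot* and the others the *main sample*. Let $R(t)$ be the number of subjects in the main sample with $Z_i\ge t$, and let $\mathbf r$ be any schedule computed from the pilot.

Start at $T_0=0$ and run through stages $k=1,\dots,K$. At a time $t>T_{k-1}$ in stage $k$, the *active* subjects are the $r_k$ members of the main sample that have the smallest indices among those with $Z_i\ge t$. The stage ends at the first time $T_k$ at which an active subject is observed to fail. Failures of inactive subjects are ignored.

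If $R$ falls below $r_k$ before stage $k$ has ended, the procedure *breaks down* at time $\sigma=\sup\{t:R(t)\ge r_k\}$, with $\sup\emptyset=0$. We then put $T_k=\dots=T_K=\infty$. If there is no breakdown, $\sigma=\infty$. The estimator is

$$\tilde S(t)=s_{\nu(t)},\qquad \nu(t)=\#\{k\ge1:T_k\le t\}.$$

### 3.2 A Plug-in Schedule

The schedule should stay just below the size of the risk set. Let $\bar G$ and $\bar F$ be the empirical versions of $G$ and $F$ in the pilot. Following (2.1), put $\bar\Lambda(t)=\int_{[0,t]}d\bar F/\bar G$. For integers $1\le r\le n-3m$, let

$$t(r)=\max\{t:n\bar G(t)-3m\ge r\}.$$

Starting from $r_0=n-3m$, define $r_k$ as the largest integer $r$ with $1\le r<r_{k-1}$ and

$$a_{k-1}+\frac{8m+1}{r}\le\bar\Lambda(t(r)).\tag{3.1}$$

The schedule ends when no such $r$ exists. We use this schedule unless stated otherwise. The conditions on the pilot size are

$$(B1)\ \ 1\le m\le n/8,\qquad (B2)\ \ m/n\to0,\qquad (B3)\ \ m^3\ge n^2\log n,$$

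and we write

$$\rho=m/n,\qquad \varepsilon_{n,m}=8\exp(-2m^3/n^2).$$

**Theorem 1.** *Let $S$ be continuous and $H$ arbitrary.*

*(i) For any schedule computed from the pilot, there are times $0<T_1^\circ<\dots<T_K^\circ<\infty$, defined on an extension of the probability space, such that $S(\mathbf T^\circ)$ has law $Q_{\mathbf r}$ given the pilot. Moreover, $T_k=T_k^\circ$ if $T_k^\circ\le\sigma$, and $T_k=\infty$ otherwise.*

*(ii) Under (B1), the schedule (3.1) breaks down with probability at most $\varepsilon_{n,m}$. Hence $(\mathbf T,Q_{\mathbf r})$ is $\varepsilon_{n,m}$-exact at every such $(S,H)$.*

**Theorem 2.** *For each $\delta>0$ there are $\rho_0\in(0,1/8]$ and $C<\infty$, depending only on $\delta$, with the following property. If $G_1(\tau)\ge\delta$, $\rho\le\rho_0$ and $1\le z\le\sqrt m$, then*

$$P\left(\sqrt n\,\sup_{t\le\tau}|\tilde S(t)-\hat S(t)|>Cz\sqrt\rho\right)\le4e^{-z^2}+\varepsilon_{n,m}.$$

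*In particular, under (B2) and (B3), $\sqrt n\sup_{t\le\tau}|\tilde S(t)-\hat S(t)|\to0$ in probability.*

**Remark 1.** The constants in (3.1) were chosen to keep the proofs short and will be wasteful in moderate samples. Part (i) of Theorem 1, and with it every lower bound on coverage below, holds for any schedule based on the pilot. The margins can therefore be reduced without loss of validity.

## 4 Bootstrapping Confidence Bands

Given numbers $l_k,u_k$ for $1\le k\le K$, put $u_0=1$ and $l_{K+1}=0$, and define the limits

$$S^-(t)=l_{\nu(t)+1}1_{[t\le\sigma]},\qquad S^+(t)=u_{\nu(t)}.\tag{4.1}$$

Fix $\alpha,p\in(0,1)$ and a positive continuous weight $w$ on $(0,1]\times[0,\infty)$. The Hall-Wellner shape corresponds to $w(s,v)=s(1+v)$. A band for the part of the survival curve above level $p$ is obtained as follows.

**Step 1:** Compute the schedule. Let $\kappa$ be the first $k$ with $s_k\le p$, or $K$ if there is none. If $K=0$, report the band $[0,1]$.

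**Step 2:** Find the $1-\alpha$ quantile $c$ of $\max_{1\le k\le\kappa}\sqrt n\,|U_k-s_k|/w(s_k,v_k)$ under (2.3).

**Step 3:** For $1\le k\le\kappa$, let $l_k$ and $u_k$ be $s_k\mp c\,w(s_k,v_k)/\sqrt n$. For $k>\kappa$, let $l_k=0$ and $u_k=1$.

**Step 4:** Compute $\mathbf T$ from the main sample and report (4.1).

Step 2 is a smoothed bootstrap with the schedule held fixed. Indeed, if $\mathbf T^*$ is a progressively censored resample from any continuous survival function $\breve S$, then $\breve S(\mathbf T^*)$ has law $Q_{\mathbf r}$. One may take for $\breve S$ the smooth estimator of [4], completed by a continuous tail, and the result does not depend on its bandwidths.

**Corollary 1.** *Let $\pi_n=P(S^-(t)\le S(t)\le S^+(t)\text{ for all }t)$ and assume (B1).*

*(i) For every continuous $S$ and every $H$, $\pi_n\ge1-\alpha$.*

*(ii) If $S(\tau)=p$, $G_1(\tau)\ge\delta$ and $\rho\le\rho_0(\delta)$, then $\pi_n\le1-\alpha+8\exp(-2m^3/n^2)$.*

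*(iii) If $S(\tau)=p$, $G_1(\tau)>0$, and (B2) and (B3) hold, then $S(T_\kappa)\to p$ in probability and, uniformly in $t<T_\kappa$,*

$$S^\pm(t)=\hat S(t)\pm c_\infty\,w(S(t),V(t))/\sqrt n+o_P(n^{-1/2}).$$

*Here $c_\infty$ is the $1-\alpha$ quantile of $\sup_{t\le\tau}S(t)|W(V(t))|/w(S(t),V(t))$, and $W$ is a standard Brownian motion.*

The band depends on the order in which the subjects are listed. This dependence can be removed while retaining the lower bound on coverage, as we now show for a fixed time $t$. Put $\alpha'=(1-\rho)\alpha$, and in (4.1) let $l_k$ and $u_k$ be the $\alpha'/2$ and $1-\alpha'/2$ quantiles of $U_k$. Consider all $n!$ orderings of the data. Let $S_*^-(t)$ be the largest number $x$ such that $S^-(t)\ge x$ for at least a fraction $1-\rho$ of the orderings. Let $S_*^+(t)$ be the smallest $x$ such that $S^+(t)\le x$ for at least that fraction. This is a form of quantile aggregation over sample splits, as in [20].

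**Corollary 2.** *The interval $[S_*^-(t),S_*^+(t)]$ is a nonrandomized symmetric function of the data. Under (B1), it covers $S(t)$ with probability at least $1-\alpha$ for every continuous $S$ and every $H$. If also $S(t)<1$, $G_1(t)>0$, and (B2) and (B3) hold, then*

$$S_*^\pm(t)=\hat S(t)\pm z_{1-\alpha/2}\,S(t)\sqrt{V(t)/n}+o_P(n^{-1/2}),$$

*where $z_{1-\alpha/2}$ is the standard normal quantile. The interval is thus asymptotically equivalent to Greenwood's.*

**Remark 2.** Theorem 1 can be applied separately to two independent samples. If their survival functions are equal, the interleaving of the two sequences $\mathbf T^\circ$ has a known law given the pilots. Any level $\alpha$ rank test calibrated by this law, and not rejecting after a breakdown, has size at most $\alpha$ however much the censoring distributions differ.

## 5 The Cost of Exactness

Consider a scheme $(T,Q)$ with a single time $T$, which estimates the point $t_S$ where $S(t_S)=p$. The case $p=1/2$ is the median. We measure its relative loss of efficiency by

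$$\mathcal L_n(T,S)=\frac{n\,E(S(T)-p)^2}{p^2V(t_S)}-1.$$

The denominator is the asymptotic value of the numerator for the Kaplan-Meier quantile. Fix a survival function $S_0$, with cumulative hazard $\Lambda_0$, and a censoring distribution such that

$(D1)$ $S_0$ is continuous, positive and strictly decreasing on $[0,\infty)$;

$(D2)$ $H=h\circ\Lambda_0$, where $h$ is Lipschitz, $h(0)=1$ and $0<h(-\log p)<1$.

The lognormal design of [4], in which $H=S_0$, satisfies both conditions for every $p$. Let $\mathcal S_\gamma$ be the class of survival functions with $e^{-\gamma}\,d\Lambda_0\le d\Lambda\le e^{\gamma}\,d\Lambda_0$.

**Theorem 3.** *Assume (D1) and (D2), and fix a sufficiently small $\gamma>0$. Let $\varepsilon=\varepsilon_n$ satisfy $\varepsilon\le n^{-2}$ and $\log(1/\varepsilon)=o(n)$. There are positive constants $C_1,C_2$, depending only on $h,p,\gamma$, such that for all large $n$,*

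$$C_1\left(\frac{\log(1/\varepsilon)}n\right)^{1/3}\le\ \inf_{(T,Q)}\ \sup_{S\in\mathcal S_\gamma}\mathcal L_n(T,S)\ \le C_2\left(\frac{\log(1/\varepsilon)}n\right)^{1/3}.$$

*The infimum is over all schemes that are $\varepsilon$-exact at $(S,H)$ for every $S\in\mathcal S_\gamma$, including schemes that know $H$. The upper bound is attained by $T_\kappa$, with the corresponding marginal of $Q_{\mathbf r}$ and $m=\lceil(n^2\log(1/\varepsilon))^{1/3}\rceil$. By comparison, the Kaplan-Meier quantile $\hat T=\inf\{t:\hat S(t)\le p\}$ has $\sup_{S\in\mathcal S_\gamma}|\mathcal L_n(\hat T,S)|=O(n^{-1/2})$.*

The lower bound is proved by a variant of the van Trees inequality [11] in which the prior depends on the mean squared error reported by the scheme. Such a prior is not ordinarily allowed. It becomes legitimate under (2.2), because the reported error remains correct after reweighting by any function of itself.

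**Remark 3.** The cost is caused by censoring. Without censoring, $V(t_S)=1/p-1$ is known and the sample quantile is exact. The lower bound concerns exactness for all events, as in (2.2). It does not exclude a cheaper calibration of one prespecified band or interval.

## A Proof of Theorem 1

Append to the main sample infinitely many independent uncensored subjects with survival function $S$ and indices $n+1,n+2,\dots$. Put $r_k=1$ for $k>K$. Run the procedure on this augmented sample, where it cannot break down, and call the resulting times $T_k^\circ$.

Almost surely no $\Lambda(X_i)$ is one of the countably many levels at which $\Lambda$ is flat. Applying $\Lambda$ to all times therefore preserves every order relation involving a lifetime, and with it the schedule, the retained failures and the occurrence of a breakdown. In the probability estimates of Appendices A and B we may thus assume $\Lambda(t)=t$. Then $dF=G\,dt$ and

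$$G(t+u)\le e^{-u}G(t),\qquad t,u\ge0.\tag{A.1}$$

**Lemma A.1.** *Given the pilot, the variables $E_k=r_k(T_k^\circ-T_{k-1}^\circ)$, $k\ge1$, with $T_0^\circ=0$, are independent standard exponentials.*

*Proof.* Condition on the pilot. In the filtration generated by the remaining subjects, $N_i(t)=1_{[Z_i\le t,\Delta_i=1]}$ has intensity $1_{[Z_i\ge t]}$; see [2]. The indicator $A_i(t)$ that subject $i$ is active is predictable, and it vanishes for $t>Z_i$. Hence the counting process $\sum_i\int A_i\,dN_i$, which jumps at the $T_k^\circ$, has intensity $\sum_iA_i(t)=r_k$ during stage $k$. Its compensator increases by $E_k$ over that stage. A simple counting process with a continuous compensator tending to infinity becomes a standard Poisson process when time is measured by the compensator [6, Chapter II]. The assertion follows. □

Let $\Omega$ be the event on which

$$\|\bar G-G\|\le\rho,\quad\|\bar F-F\|\le\rho,\quad\|\hat G-G\|\le\rho,\quad\max_{k\le n}\Big|\sum_{j\le k}(E_j-1)\Big|\le m.$$

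An empirical distribution function based on $j$ observations has uniform error exceeding $x$ with probability at most $2e^{-2jx^2}$ [16]. This applies to $\bar F$ by sending censored observations to infinity. Each of the first three conditions therefore fails with probability at most $2e^{-2m\rho^2}$. By the Chernoff bound and Doob's inequality, the fourth fails with probability at most $2e^{-n\rho^2/4}$. Since $\rho\le1/8$,

$$P(\Omega^c)\le\varepsilon_{n,m}.\tag{A.2}$$

The weights $1/r_j$ increase, so summation by parts gives, on $\Omega$,

$$|T_k^\circ-a_k|\le2m/r_k,\qquad 1\le k\le K.\tag{A.3}$$

**Lemma A.2.** *On $\Omega$, if $\bar G(t)\ge2\rho$, then $|\bar\Lambda(t)-t|\le6\rho/\bar G(t)$.*

*Proof.* Write

$$\bar\Lambda(t)-t=\int_{[0,t]}\frac{d(\bar F-F)}{\bar G}+\int_0^t\frac{G-\bar G}{\bar G}\,du.$$

The function $1/\bar G$ is nondecreasing, and $\bar F-F$ gives every interval a mass of at most $2\rho$ in absolute value. The first term is therefore bounded by $2\rho/\bar G(t)$. On $[0,t]$ we have $G/2\le\bar G\le2G$. By (A.1), the second term is bounded by

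$$2\rho\int_0^t\frac{du}{G(u)}\le\frac{2\rho}{G(t)}\le\frac{4\rho}{\bar G(t)}.\qquad\square$$

*Proof.* (**Theorem 1**) The appended subjects have the largest indices, so the two procedures have the same active subjects up to and including time $\sigma$. Part (i) follows from Lemma A.1.

For (ii), work on $\Omega$ and fix $k\le K$. Since $n\bar G(t(r_k))\ge r_k+3m$, Lemma A.2 gives $\bar\Lambda(t(r_k))\le t(r_k)+6m/r_k$. Together with (3.1) and (A.3), this yields

$$T_k^\circ\le a_k+2m/r_k\le t(r_k).\tag{A.4}$$

Consequently

$$R(T_k^\circ)\ge n\hat G(t(r_k))-m\ge n\bar G(t(r_k))-3m\ge r_k.$$

No appended subject is needed in any stage $k\le K$, so there is no breakdown on $\Omega$. By (A.2), $P(\mathbf T\ne\mathbf T^\circ)\le\varepsilon_{n,m}$, which implies (2.2). □

## B Proof of Theorem 2 and the Corollaries

Assume $G_1(\tau)\ge\delta$ and put $\tau'=\tau+\delta/2$. Then $\tau\le\log(1/\delta)$ and $G(\tau')\ge G_1(\tau')\ge\delta/2$. In this appendix, constants depend only on $\delta$, and $\rho_0$ is taken sufficiently small. Note that $1/n\le\rho$.

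**Lemma B.1.** *Let $\rho\le\rho_0$ and $b=60\rho/\delta$. On $\Omega$ there is a first index $k_1\le K$ with $a_{k_1}>\tau+\delta/4$. For $1\le k\le k_1$,*

$$n\delta/4\le nG(a_{k-1}+b)-5m\le r_k\le nG(a_k),\tag{B.1}$$

$$|T_k-a_k|\le b,\qquad|v_k-V(a_k)|\le C\rho,\qquad|\log s_k+a_k|\le C/n.\tag{B.2}$$

*Proof.* The last inequality in (B.1) follows from $r_k\le nG(t(r_k))$ and (A.4). For the others we use induction. Suppose that stages $1,\dots,k-1$ exist and satisfy (B.1), and that $a_{k-1}\le\tau+\delta/4$. Put

$$t'=a_{k-1}+b\le\tau',\qquad r=\lceil nG(t')\rceil-5m.$$

Then $r\ge nG(t')-5m\ge n\delta/4$. It suffices to show that $r$ is an admissible choice in (3.1).

First, $r<r_{k-1}$. This is clear for $k=1$. For $k>1$, (A.1) and the induction hypothesis give

$$nG(t')\le(r_{k-1}+5m)e^{-1/r_{k-1}}\le(r_{k-1}+5m)\frac{r_{k-1}}{r_{k-1}+1}\le r_{k-1}+5m-1.$$

Second, $n\bar G(t')-3m\ge nG(t')-4m\ge r$, so $t(r)\ge t'$. By Lemma A.2 and $b\ge15m/r$,

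$$\bar\Lambda(t(r))\ge\bar\Lambda(t')\ge a_{k-1}+b-\frac{6m}r\ge a_{k-1}+\frac{8m+1}r.$$

Thus stage $k$ exists and $r_k\ge r$. Since the schedule is finite, $k_1$ exists.

The first and third bounds in (B.2) follow from (A.3) and $r_k\ge n\delta/4$. For the second, write $v_k=\sum_{j\le k}(n/r_j)(a_j-a_{j-1})$. By (B.1) and monotonicity of $G$,

$$V(a_k)\le v_k\le V(a_k+b)+C\rho.$$

Finally, $a_k+b\le\tau'$, and $V$ is Lipschitz on $[0,\tau']$. □

We use the following Bernstein inequality [19, Lemma 2.1]. If $M$ is a locally square integrable martingale with $M_0=0$ and jumps bounded by $j$, then

$$P\Big(\sup_{t\le\tau}|M_t|\ge x,\ \langle M\rangle_\tau\le y\Big)\le2\exp\left[-\frac{x^2}{2(y+jx)}\right].\tag{B.3}$$

*Proof.* (**Theorem 2**) Let $\tilde\Lambda(t)=a_{\nu(t)}$. Let $\Lambda'$ and $\hat\Lambda$ be the Nelson-Aalen estimators of the main sample and of the whole sample. Let $r(t)$ be the number of active subjects in the augmented procedure. Given the pilot, consider

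$$M_t=\sum_{i=m+1}^n\int_0^t1_{[R(u)\ge r(u)\ge n\delta/4]}\left(\frac{A_i(u)}{r(u)}-\frac1{R(u)}\right)dN_i(u).$$

The integrands sum to zero over the subjects at risk, so $M$ is a martingale. Its jumps are at most $4/(n\delta)$.

On $\Omega$, Lemma B.1 shows that the indicator equals one on $(0,\tau]$, and that $M=\tilde\Lambda-\Lambda'$ and $r(u)\ge nG(u+2b)-5m$ there. Also $R\le nG+m$. Hence

$$\langle M\rangle_\tau=\int_0^\tau\Big(\frac1r-\frac1R\Big)du\le\frac Cn\int_0^\tau\{G(u)-G(u+2b)+\rho\}\,du\le\frac{C\rho}n.$$

The same calculation applies to $\Lambda'-\hat\Lambda$, now without conditioning on the pilot and with the main sample in the role of the active set. On $\Omega$ its predictable variation is $\int_0^\tau\{1/R-1/(n\hat G)\}\,du\le C\rho/n$.

Apply (B.3) to both martingales with $x$ a large constant multiple of $z\sqrt{\rho/n}$, using $z\le\sqrt m$. Outside a set of probability $4e^{-z^2}$, we obtain $\sup_{t\le\tau}|\tilde\Lambda-\hat\Lambda|\le Cz\sqrt{\rho/n}$ on $\Omega$. On the same event, $\log\tilde S+\tilde\Lambda$ and $\log\hat S+\hat\Lambda$ are $O(1/n)$ on $[0,\tau]$. The result follows from (A.2). □

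*Proof.* (**Corollary 1**) Let $\mathcal B$ be the event that $l_k\le S(T_k^\circ)\le u_k$ for all $k\le K$. When $K\ge1$, the maximum in Step 2 has no atoms, so $\mathcal B$ has conditional probability exactly $1-\alpha$.

If $\nu(t)=k$, then $T_k^\circ\le t$. If also $t\le\sigma$ and $k<K$, then $t<T_{k+1}^\circ$. Since $S$ is nonincreasing, $\mathcal B$ implies coverage. This proves (i).

Conversely, if there is no breakdown, coverage implies $\mathcal B$: take $t=T_k$ and $t\uparrow T_k$ in (4.1) and use continuity of $S$. On $\Omega$ there is no breakdown, and $K\ge1$ by Lemma B.1. This proves (ii).

For (iii), Lemma B.1 gives $a_\kappa=\tau+O(1/n)$ and $T_\kappa\to\tau$ on $\Omega$. Under (2.3), uniformly in $k\le\kappa$,

$$\sqrt n(U_k-s_k)=-s_k\sqrt n\sum_{j\le k}(E_j^*-1)/r_j+O_P(n^{-1/2}).$$

The normalized partial sums have independent terms with coefficients $O(n^{-1/2})$, and their variances are $v_k=V(a_k)+o(1)$. By the invariance principle, the maximum in Step 2 converges in law to the supremum defining $c_\infty$, along any sequence of schedules arising on $\Omega$. This supremum has a continuous and strictly increasing distribution function on $(0,\infty)$. Thus $c\to c_\infty$ uniformly on $\Omega$. The expansion follows from (B.2) and from Theorem 2 applied on $[0,\tau']$. □

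*Proof.* (**Corollary 2**) Fix an ordering and condition on its pilot. Suppose $S(t)>S^+(t)$, and let $j$ be the first index with $u_j<S(t)$. Then $j\le\nu(t)$, so $S(T_j^\circ)\ge S(t)>u_j$. The index $j$ is determined by the pilot, so this has probability at most $\alpha'/2$.

Suppose instead that $S(t)<S^-(t)$, and let $j$ be the last index with $l_j>S(t)$. Then $t\le\sigma$ and $j\ge\nu(t)+1$, so $S(T_j^\circ)\le S(t)<l_j$. This too has probability at most $\alpha'/2$.

The expected fraction of orderings whose interval misses $S(t)$ is therefore at most $\alpha'$. If the symmetric interval misses, this fraction is at least $1-\rho$. Markov's inequality bounds the probability of that event by $\alpha'/(1-\rho)=\alpha$.

On $\Omega$, (B.2) and the Berry-Esseen theorem give

$$S^\pm(t)=\tilde S(t)\pm z_{1-\alpha/2}S(t)\sqrt{V(t)/n}+o(n^{-1/2}),$$

with a nonrandom bound on the remainder. Fix $x>0$ and apply Theorem 2 with $z$ a small constant multiple of $\rho^{-1/2}$. For each ordering, the endpoints are then within $x/\sqrt n$ of $\hat S(t)\pm z_{1-\alpha/2}S(t)\sqrt{V(t)/n}$, except with probability $o(\rho)$. By Markov's inequality, the fraction of exceptional orderings is below $\rho$ with probability tending to one. In that case $S_*^\pm(t)$ satisfy the same bound. □

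## C Proof of Theorem 3

Put $s=-\log p$ and $L=\log(1/\varepsilon)$. Choose $\gamma$ so that $h(e^{-\gamma}s)<1$ and $h(\tau_1)>0$, where $\tau_1=e^{2\gamma}s$. Constants now depend only on $h,p,\gamma$. For the lower bound we change time so that $\Lambda_0(t)=t$ and $H=h$.

Divide $[0,\tau_1]$ into $d=\lceil\sqrt{n/L}\,\rceil$ equal cells $\mathcal I_j$, and note that $d\to\infty$. For $\theta\in[-\gamma,\gamma]^d$, let $S_\theta\in\mathcal S_\gamma$ have hazard $e^{\theta_j}$ on $\mathcal I_j$ and hazard one after $\tau_1$. If $n_j$ failures are observed in $\mathcal I_j$, the likelihood ratio $\ell_\theta$ with respect to $\theta=0$ satisfies

$$\log\ell_\theta=\sum_j\Big\{n_j\theta_j-n(e^{\theta_j}-1)\int_{\mathcal I_j}\hat G\,du\Big\}.$$

Let $t_\theta=\Lambda_\theta^{-1}(s)\in[e^{-\gamma}s,e^\gamma s]$, and define

$$V_\theta=\int_0^{t_\theta}\frac{d\Lambda_\theta}{G_\theta},\qquad I=\frac1{p^2V_\theta},\qquad \chi(t)=\frac{1_{[t\le t_\theta]}}{pV_\theta G_\theta(t)}.$$

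Then $\int\chi\,d\Lambda_\theta=1/p$ and $\int\chi^2G_\theta\,d\Lambda_\theta=I$. The quantity $I$ is bounded away from zero and infinity, and $\chi$ has bounded supremum and variation, uniformly in $\theta$. Let $\psi_j$ be the average of $\chi$ over $\mathcal I_j$. Write $\psi=(\psi_1,\dots,\psi_d)^\top$ and $D=\sum_j\psi_j\partial_j$, where $\partial_j=\partial/\partial\theta_j$.

**Lemma C.1.** *The maps $\psi$ and $\nabla I$ are Lipschitz in $\theta$. There are constants $c_0>0$ and $B\ge1$ such that, for large $d$ and almost every $\theta$:*

*(a) $-DS_\theta(t)\ge1-C|S_\theta(t)-p|-C/d$ for all $t\in[0,\infty]$;*

*(b) $-\psi^\top(\nabla^2\log\ell_\theta)\psi\le nI+Cn/d+Cn\|\hat G-G_\theta\|$;*

*(c) $c_0\le(DI)^2\le Bc_0$ and $|\psi^\top(\nabla^2I)\psi|\le C$;*

*(d) $|\sum_{j,k}\partial_j\psi_k\,\partial_k\psi_j|\le C$.*

*Proof.* Let $\bar\chi$ equal $\psi_j$ on $\mathcal I_j$ and zero after $\tau_1$. Bounded variation gives $\int|\bar\chi-\chi|\le C/d$. Hence

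$$D\Lambda_\theta(t)=\int_0^t\bar\chi\,d\Lambda_\theta=\int_0^t\chi\,d\Lambda_\theta+O(1/d).\tag{C.1}$$

The last integral is $1/p$ for $t\ge t_\theta$, and it is $1/p+O(S_\theta(t)-p)$ for $t<t_\theta$. Since $-DS_\theta=S_\theta D\Lambda_\theta$, (a) follows. The left side of (b) equals $n\int\bar\chi^2\hat G\,d\Lambda_\theta$, which gives (b).

Integration by parts yields

$$V_\theta=e^s-1+\int_0^{t_\theta}(e^s-e^{\Lambda_\theta})(1/h)'\,du,$$

and therefore

$$\partial_jV_\theta=-\int_0^{t_\theta}e^{\Lambda_\theta}\,\partial_j\Lambda_\theta\,(1/h)'\,du.$$

Here $(1/h)'$ is bounded and nonnegative on $[0,\tau_1]$. The quantities $\partial_j\Lambda_\theta$, $\partial_j^2\Lambda_\theta$ and $\partial_jt_\theta$ are $O(1/d)$, and the mixed derivatives of $\Lambda_\theta$ vanish. Thus $\nabla V_\theta$ is Lipschitz, with

$$|\partial_jV_\theta|\le C/d,\qquad|\partial_j\partial_kV_\theta|\le C(d^{-2}+d^{-1}1_{[j=k]}).$$

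These give the upper bounds in (c). By (C.1),

$$-DV_\theta\ge C^{-1}\int_0^{e^{-\gamma}s}u\,(1/h)'(u)\,du-C/d.$$

The integral is positive because $h(e^{-\gamma}s)<1$. This gives the lower bound in (c).

Finally, $\psi_j$ is Lipschitz with $|\partial_k\psi_j|\le C/d+C1_{[t_\theta\in\mathcal I_j]}$. This bound does not depend on $k$ and has a bounded sum over $j$, which proves (d). □

The next lemma is a finite-dimensional form of the isometry for the divergence operator in Malliavin calculus.

**Lemma C.2.** *Let $q(\theta)=q_0(\theta)\prod_j\cos^k(\pi\theta_j/2\gamma)$ on $[-\gamma,\gamma]^d$, where $k\ge4$ and $q_0$ is positive with a Lipschitz gradient. Put $\xi=\operatorname{div}(q\psi)/q$. Then $\int f\xi q\,d\theta=-\int(Df)q\,d\theta$ for Lipschitz $f$, and*

$$\int\xi^2q\,d\theta=\int\Big\{-\psi^\top(\nabla^2\log q)\psi+\sum_{i,j}\partial_i\psi_j\,\partial_j\psi_i\Big\}q\,d\theta.$$

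*Proof.* The first identity is integration by parts, since $q$ vanishes on the boundary. For the second, suppose first that $\psi$ is smooth. The boundary terms again vanish because $k\ge4$, so $\int\xi^2q=-\int(D\xi)q$. Differentiating $\xi=\operatorname{div}\psi+D\log q$ gives

$$D\xi=\psi^\top(\nabla^2\log q)\psi-\sum_{i,j}\partial_i\psi_j\,\partial_j\psi_i+\frac{\operatorname{div}(q\,D\psi)}q.$$

The last term integrates to zero against $q$. For Lipschitz $\psi$, mollify and use dominated convergence. □

**Lemma C.3.** *There is a bounded function $g\ge0$, depending only on $B$ and having a bounded Lipschitz derivative, such that for all $\lambda\ge1$, all $\beta\in[1,B]$ and all but three values of $x$,*

$$\{x-\beta g''(x)+\tfrac14\}\,e^{\lambda g(x)}\le2x-\tfrac34.$$

*Proof.* Let $g$ be continuously differentiable and zero on $[1,\infty)$, with $g''=3$ on $(-12B,1)$ and $g''=-3$ on $(-24B-1,-12B)$. Then $g'(-24B-1)=0$, and we continue $g$ as a constant to the left. The function $g$ is nonincreasing.

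For $x>1$ the inequality is immediate. For $-1\le x<1$, the factor in braces is at most $x-11/4<0$, so the left side is at most $x-11/4\le2x-3/4$. For $x<-1$, the factor in braces is at most $x/2$, and $g(x)\ge g(-1)=6$. The left side is then at most $200x\le2x-3/4$. □

*Proof.* (**Theorem 3, lower bound**) Let $(T,Q)$ be $\varepsilon$-exact on $\mathcal S_\gamma$. Define its error, its reported mean squared error and its truncated reported precision by

$$\eta=S_\theta(T)-p,\qquad\hat R=\int(u-p)^2Q(du),\qquad J=\min\{1/\hat R,\ 2n\sup_\theta I\}.$$

Set

$$\lambda=\frac L{4\|g\|},\qquad m_0=(c_0\lambda n^2)^{1/3},\qquad x=\frac{nI-J}{m_0},\qquad\phi=e^{\lambda g(x)}.$$

Then $1\le\phi\le\varepsilon^{-1/4}$, and $\lambda\ge1$ for large $n$. The assumptions on $\varepsilon$ imply

$$\sqrt{nL}+m_0^2/n+n^2\varepsilon^{3/4}=o(m_0).\tag{C.2}$$

Give $\theta$ the prior density $\mu\propto\prod_j\cos^k(\pi\theta_j/2\gamma)$ with $k=\lceil4L\rceil+2$. Let $\mathbb E$ denote expectation over $\theta$, the data and any auxiliary randomization. For fixed data and randomization, $T$ and $J$ do not depend on $\theta$. We apply Lemma C.2 to $q=\mu\phi\ell_\theta$, integrate over the data under $\theta=0$, and bound $\mathbb E[\phi\xi^2]$ from both sides.

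Since $\xi^2\ge2J\eta\xi-J^2\eta^2$, the first identity of Lemma C.2 and Lemma C.1(a) give

$$\mathbb E[\phi\xi^2]\ge\mathbb E\big[\phi\,(2J-CJ/d-CJ|\eta|-J^2\eta^2)\big].$$

For fixed $\theta$, both $\phi$ and $J$ are functions of $Q$. The function $\phi\{CJ|u-p|+J^2(u-p)^2\}$ is nonnegative and at most $Cn^2\varepsilon^{-1/4}$, so (2.2) applies to it after scaling. Its integral against $Q$ is at most $\phi(C\sqrt J+J)$, because $J\hat R\le1$. Therefore

$$\mathbb E[\phi\xi^2]\ge\mathbb E\big[\phi\,(J-C\sqrt{nL})\big]-Cn^2\varepsilon^{3/4}.\tag{C.3}$$

For the opposite bound we use the second identity of Lemma C.2 and treat the three factors of $q$ in turn.

*The likelihood.* We have $\|\hat G-G_\theta\|\le\sqrt{L/n}$ except with probability at most $2\varepsilon^2$. By Lemma C.1(b), the contribution is at most $\mathbb E[\phi(nI+C\sqrt{nL})]+Cn\varepsilon^{3/4}$.

*The prior.* Here $-\psi^\top(\nabla^2\log\mu)\psi\le Ck\sum_j\sec^2(\pi\theta_j/2\gamma)$. A term of the sum is at most 2 when $|\theta_j|\le\gamma/2$. Its prior integral over $|\theta_j|>\gamma/2$ is at most $C\sqrt k\,4^{-L}\le C\varepsilon$. Since $kd\le C\sqrt{nL}$, the contribution is at most $C\sqrt{nL}\,\mathbb E\phi+Cn\varepsilon^{3/4}$.

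*The weight $\phi$.* Put $\beta=(DI)^2/c_0\in[1,B]$. Level sets of $I$ have Lebesgue measure zero, since $DI\ne0$. By Lemma C.1(c), almost everywhere,

$$-\psi^\top(\nabla^2\log\phi)\psi=-\frac{\lambda n^2(DI)^2}{m_0^2}g''(x)+O\Big(\frac{\lambda n}{m_0}\Big)=-m_0\beta g''(x)+O\Big(\frac{m_0^2}n\Big).$$

Adding these contributions and using Lemma C.1(d), we obtain

$$\mathbb E[\phi\xi^2]\le\mathbb E\big[\phi\,\{nI-m_0\beta g''(x)+C\sqrt{nL}+Cm_0^2/n\}\big]+Cn\varepsilon^{3/4}.\tag{C.4}$$

Compare (C.3) with (C.4) and divide by $m_0$. By (C.2), for large $n$,

$$\mathbb E\big[\phi\,\{x-\beta g''(x)+\tfrac14\}\big]\ge-\tfrac14.$$

Lemma C.3 now gives $\mathbb Ex\ge1/4$. Hence $E_\theta(nI-J)\ge m_0/4$ for some $\theta$.

For this $\theta$ we have $\hat R\ge2/(nI)-J/(nI)^2$. This holds by convexity if $J=1/\hat R$, and otherwise the right side is nonpositive. A final application of (2.2) yields

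$$E_\theta\eta^2\ge E_\theta\hat R-\varepsilon\ge\frac1{nI}+\frac{m_0}{4(nI)^2}-\varepsilon.$$

Thus $\mathcal L_n(T,S_\theta)\ge m_0/(4nI)-nI\varepsilon\ge C_1(L/n)^{1/3}$ for large $n$. □

*Proof.* (**Theorem 3, remaining assertions**) By the choice of $\gamma$, there is $\delta>0$ with $G_1(t_S)\ge\delta$ for all $S\in\mathcal S_\gamma$. We return to the time scale $\Lambda(t)=t$ and use Appendix B with $\tau=s$.

The stated $m$ has $\varepsilon_{n,m}\le8\varepsilon^2\le\varepsilon$, and $\rho\le\rho_0$ for large $n$. The scheme is therefore $\varepsilon$-exact by Theorem 1. On $\Omega$, Lemma B.1 gives $s_\kappa=p+O(1/n)$ and $v_\kappa=V(s)+O(\rho)$. From (2.3),

$$\operatorname{Var}U_\kappa=s_\kappa^2\Big[\prod_{j\le\kappa}\Big(1+\frac1{r_j(r_j+2)}\Big)-1\Big]=\frac{p^2V(s)+O(\rho)}n.$$

The loss is bounded by one, so (2.2) and (A.2) give

$$E(S(T_\kappa)-p)^2\le\frac{p^2V(s)+C\rho}n+2\varepsilon.$$

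This is the upper bound.

For the Kaplan-Meier quantile, let

$$M=\int_0^{\hat T\wedge\tau'}1_{[\hat G\ge\delta/4]}\,(d\hat\Lambda-du),$$

which is the value of a martingale at a stopping time. By (B.3), $EM^4=O(n^{-2})$. By (B.3) and [16], outside an event of probability at most $Ce^{-n/C}$, we have $\hat G(\tau')\ge\delta/4$, $\hat T<\tau'$ and $\hat T=s-M+O(1/n)$. Then $S(\hat T)-p=pM+O(M^2+1/n)$, and so

$$E(S(\hat T)-p)^2=p^2EM^2+O(n^{-3/2}).$$

Finally, since $E|M|+E\|\hat G-G\|=O(n^{-1/2})$,

$$nEM^2=E\int_0^{\hat T\wedge\tau'}\frac{1_{[\hat G\ge\delta/4]}}{\hat G}\,du=V(s)+O(n^{-1/2}).\qquad\square$$
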